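# The Exact Cost of Independent Samples from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise limits the speed of stochastic gradient samplers. Known limits concern particular algorithms or worst-case targets, and mostly hold up to unspecified factors. We determine the exact cost of noise, for each target and over all algorithms. Producing $n$ independent draws from $\pi$, with vanishing total variation error in their joint law, takes $(\mathcal V(\pi)/\mathcal I+o(1))\,n$ noisy gradient queries. Here $\mathcal I$ is the Fisher information of the noise and $\mathcal V(\pi)$ is the value of a variance maximization problem. The result holds in every fixed dimension, for all smooth targets with exponential tails, without convexity. A single sampler attains the bound without knowing the target or the symmetric noise law, which need not have a mean. In one dimension $\mathcal V(\pi)$ is the variance of $\pi$, and for directional derivative queries it is the trace of the covariance. Energy barriers therefore do not enter the optimal cost. In contrast, samplers whose queries are distributed as $\pi$ pay at least the Poincaré constant, with or without momentum.

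## 1 INTRODUCTION

Stochastic gradient Markov chain Monte Carlo (SG-MCMC) methods explore a distribution $\pi$ using only noisy evaluations of the gradient of its log-density (Welling and Teh, 2011; Nemeth and Fearnhead, 2021). Mauri and Zanella (2024) adapted the Barker proposal (Livingstone and Zanella, 2022) to this setting and identified its *noise tolerance*. Under Gaussian noise with standard deviation $\tau$, increments larger than about $1.596/\tau$ cannot be implemented without further bias. The corresponding threshold for Langevin steps is $2/\tau$. They left open the theory for heavy-tailed noise, as well as the use of momentum and adaptation. These are all parts of one question: how many noisy gradients does a sample cost, if any algorithm is allowed?

Existing answers concern one draw from the worst target in a strongly log-concave class. Let $\alpha$ be the convexity parameter, $\kappa$ the condition number and $\sigma$ the size of the noise vector. Chatterji et al. (2022) proved oracle lower bounds. Chen et al. (2026) reached high accuracy in dimension $d$ with $\tilde O(\kappa\sqrt d+\sigma^2/\alpha)$ queries under sub-exponential noise. Under a variance bound alone, Ou and Wang (2026) found the rate $\Theta(\log(1+\kappa)+\sigma^2/(\alpha\varepsilon))$ for accuracy $\varepsilon$, with constants depending on $d$. The only exact constant we know of is for Gaussian posteriors. There, Mandt et al. (2017) showed that iterate averaging yields one draw per pass through the data, and argued that this is optimal.

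In this work we find the exact cost per independent draw for every smooth target with exponential tails. It is the ratio of a functional of the target to the Fisher information of the noise. This ratio plays the role that entropy plays for sampling from fair coins (Knuth and Yao, 1976). The lower bound is a change of measure argument. The main work is the matching sampler, which must hide its estimation error inside the natural fluctuations of an independent sample without losing a constant factor.

Section 2 describes the query model. Section 3.1 states the main result, Section 3.2 derives limits on the noise tolerance of general samplers, and Section 3.3 presents the optimal sampler. Section 4 evaluates the cost in examples and Section 5 lists open problems. All proofs are in the supplement.

## 2 BACKGROUND

### 2.1 Targets and Queries

The target is $\pi(x)\propto\exp(g(x))$ on $\mathbb R^d$. For $\beta\ge1$, let $\mathcal G_\beta$ be the set of $g\in C^2(\mathbb R^d)$ such that, for all $x$,
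$$\|\nabla^2g(x)\|\le\beta,\qquad |\nabla g(0)|\le\beta,\qquad g(x)-g(0)\le\beta-|x|/\beta,$$
and put $\mathcal G=\bigcup_\beta\mathcal G_\beta$. This class contains all log-concave targets with bounded Hessian, and also targets with arbitrarily many modes.

A *query* is a pair $\omega=(x,u)\in\mathbb R^d\times\mathcal U$, where $\mathcal U$ is a compact metric space. The response is
$$D_\omega g+\eta,\qquad D_\omega g:=M_\omega\nabla g(x)\in\mathbb R^m .$$
The $m\times d$ matrix $M_\omega$ is known, bounded and continuous in $\omega$. The noise $\eta$ is drawn afresh at each query. The choice $M=\mathrm{Id}$ gives a noisy gradient, and $M_{(x,u)}=u^\top$ with $|u|=1$ gives a noisy directional derivative. Known correlations and state-dependent noise scales can be absorbed into $M$.

**Condition 1** (Identifiability). There are $u_1,\dots,u_s\in\mathcal U$ and $\lambda>0$ with $\sum_{i\le s}M_{(x,u_i)}^\top M_{(x,u_i)}\succeq\lambda\,\mathrm{Id}$ for all $x$.

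**Condition 2** (Noise). The coordinates of $\eta$ are i.i.d. with a symmetric, unimodal, absolutely continuous density $q$. Moreover $\mathcal I:=\int (q')^2/q$ is finite and $\mathrm{KL}(q\,\|\,q(\cdot-t))=\mathcal It^2/2+o(t^2)$ as $t\to0$.

Symmetry and unimodality are also the noise assumptions of Mauri and Zanella (2024). No moment is required. Gaussian, Laplace and Cauchy noise with scale $\tau$ have $\mathcal I=\tau^{-2}$, $\tau^{-2}$ and $\tau^{-2}/2$, respectively.

### 2.2 Samplers

Given $n$, a *sampler* makes an almost surely finite number $N$ of queries and returns $X_1,\dots,X_n$. It may be randomized, may choose its queries and its stopping time adaptively, and may use unlimited computation. We call it *consistent* if, for every $\beta$,
$$\sup_{g\in\mathcal G_\beta}\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_n),\ \pi^{\otimes n}\big)\to0\qquad(n\to\infty).$$
The requirement is on the joint law. Asymptotically, no test can tell the output from $n$ exact independent draws.

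## 3 THE COST OF AN INDEPENDENT DRAW

### 3.1 Main Result

**Definition 1** (Unfolded variance). A $C^1$ map $F=(F_1,\dots,F_l):\mathbb R^d\to\mathbb R^l$ is *short* if $\sum_i|D_\omega F_i|^2\le1$ for all queries $\omega$. The *unfolded variance* of $\pi$ is
$$\mathcal V(\pi)=\sup\big\{\mathrm{Var}_\pi(F):\ l\ge1,\ F\text{ short}\big\},\qquad \mathrm{Var}_\pi(F)=\mathbb E_\pi|F-\mathbb E_\pi F|^2 .$$

**Theorem 1** (Exact cost). *Assume Conditions 1 and 2.*

*(a) Every consistent sampler satisfies, at every $g\in\mathcal G$,*
$$\liminf_{n\to\infty}\frac{\mathbb E_gN}{n}\ \ge\ \frac{\mathcal V(\pi)}{\mathcal I}.$$
*If for some $n$ the output law equals $\pi^{\otimes n}$ for all $g\in\mathcal G$, then $\mathbb E_gN\ge n\mathcal V(\pi)/\mathcal I$ for that $n$.*

*(b) There is a sampler, depending only on the query model $M$, such that for every $q$ and $\beta$, uniformly over $g\in\mathcal G_\beta$,*
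$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_n),\pi^{\otimes n}\big)\le n^{-1/2+o(1)},\qquad \mathbb E_gN\le\Big(\frac{\mathcal V(\pi)}{\mathcal I}+o(1)\Big)n .$$

Part (a) holds at each target, and not only in the worst case. It also applies to samplers that know $q$. The sampler in (b) is therefore asymptotically optimal at all targets and all noise laws simultaneously.

**Remark 1.** Part (b) is asymptotic in $n$ for fixed $d$, and it counts only queries. Its lower-order terms decay slowly and are exponential in $d$. Without convexity some exponential term is unavoidable, even with exact gradients (He and Zhang, 2025). The model also assumes fresh noise at every query, so it does not cover reusing data points or reading a finite dataset in full.

**Remark 2.** Problems like that of Definition 1 are known as maximum variance unfolding. They are dual to the problem of maximizing a spectral gap, on graphs (Sun et al., 2006) and on manifolds (Nayatani, 2025). Cui et al. (2024) and Lelièvre et al. (2024) use the gap maximization problem to precondition Langevin dynamics. What is new here is that the value of this problem is a query complexity.

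Minibatch noise is typically skewed and changes with the state. The same construction covers this case.

**Corollary 1** (Centered noise). *Assume Condition 1. Suppose only that $\mathbb E\eta=0$, $\mathrm{Cov}(\eta)\preceq\mathrm{Id}$ and $\mathbb Ee^{|\eta|/b}\le2$ for some fixed $b$, where the unknown law of $\eta$ may depend on the query and on $g$. Then there is a sampler satisfying the bounds of Theorem 1(b) with $\mathcal I$ replaced by $1$. This is optimal for standard Gaussian noise.*

### 3.2 Noise Tolerance of General Samplers

An SG-MCMC method with constant batch size queries the gradient along its own trajectory, so its queries are roughly distributed as $\pi$. This has a price. Let $C_P(\pi)=\sup_{h\in C_c^\infty}\mathrm{Var}_\pi(h)/\mathbb E_\pi|\nabla h|^2$ be the Poincaré constant.

**Corollary 2** (Queries along the trajectory). *Assume Condition 2 and $M=\mathrm{Id}$. For a consistent sampler, let $\mu_n$ be the mean measure of the query locations under $g$, normalized to have mass one. If $\mu_n\to\pi$ weakly, then $\liminf_n\mathbb E_gN/n\ge C_P(\pi)/\mathcal I$.*

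With exact gradients, momentum can reduce the relaxation time from order $C_P$ to order $\sqrt{C_P}$. Corollary 2 excludes such a gain in the number of noisy queries. There is also a finite-time version.

**Proposition 1** (Noise tolerance). *Assume Conditions 1 and 2. Consider a Markov chain $(X_t,W_t)$ whose transitions access $g$ only through queries. Suppose that for each $g\in\mathcal G$ it leaves $\pi(dx)\nu(dw\mid x)$ invariant, where $\nu$ does not depend on $g$. Start it at stationarity and let $N_t$ be the number of queries in $t$ transitions. For nonzero $h\in C_c^\infty$,*
$$\mathrm{Corr}\big(h(X_0),h(X_t)\big)\ \ge\ \frac{\mathrm{Var}_\pi(h)-\mathcal J}{\mathrm{Var}_\pi(h)+\mathcal J},\qquad \mathcal J=\mathcal I\,\mathbb E\sum_{i\le N_t}|D_{\omega_i}h|^2 .$$
*Consequently $\mathbb E|F(X_t)-F(X_0)|^2\le4\,\mathcal I\,\mathbb EN_t$ for every short $F$.*

For $M=\mathrm{Id}$, each coordinate thus gains at most $4\mathcal I$ in mean squared displacement per query, whatever the auxiliary variables are.

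**Remark 3.** The same constant governs unadjusted schemes. Let an increment be a function of one noisy partial derivative and of independent randomness. To imitate a Langevin step of size $\sigma$ at zero gradient, it needs second moment $\sigma^2$, and its mean needs slope $\sigma^2/2$ in the gradient. The Cauchy–Schwarz inequality then gives $\sigma\le2\sqrt{\mathcal I}$. Equality holds for the increment $-2(q'/q)(y)$, where $y$ is the response. If the increment is $\pm\sigma$, as in the Barker scheme, the slope is at most $\sigma\int|q'|=2\sigma q(0)$, so $\sigma\le4q(0)$. For Gaussian noise these two bounds are $2/\tau$ and $1.596/\tau$. The squared ratio $4q(0)^2/\mathcal I$ is the efficiency of the sign test. It equals $2/\pi$ for Gaussian noise, $8/\pi^2$ for Cauchy noise and $1$ for Laplace noise.

### 3.3 An Optimal Sampler

Put $L=\lceil\log n\rceil$. Divide the cube $B=[-L^2,L^2]^d$ into $k=(2L^{16})^d$ cubic cells of side $L^{-14}$, and let $U_c$ be the uniform law on cell $c$. For $h\in C^1(B)$ define $Th\in\mathbb R^k$ by
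$$(Th)_c=\int h\,dU_c-h(0).$$
We first draw $n'=\lceil n(1+1/L)\rceil$ cell labels from $p(\theta)$, where $\theta=Tg$ and $p_c(\theta)\propto e^{\theta_c}$. A rejection step within the cells then costs only $o(n)$ queries.

The difficulty lies in the labels. With $O(n)$ queries, the error in estimating $\theta$ is of order $n^{-1/2}$, and $n'$ draws from the plug-in distribution would reveal it. We use the following identity instead.

**Proposition 2** (Decoupling). *Let $c_1,\dots,c_{n'}$ be i.i.d. from $p(\theta)$, with vector of empirical frequencies $\hat P$. For $K>0$ and an independent $Z\sim N(0,\mathrm{Id}_k)$, put*
$$Y=\theta+K\hat P+\sqrt{K/n'}\,Z .$$
*The conditional law of $(c_1,\dots,c_{n'})$ given $Y=y$ does not depend on $\theta$. It is proportional to*
$$\exp\big(n'\,y\cdot\hat P-n'K|\hat P|^2/2\big).\tag{1}$$

It is therefore enough to simulate $Y$. Take $K=kL^5$ and write
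$$Q(\theta)=\mathrm{diag}\,p(\theta)-p(\theta)p(\theta)^\top+K^{-1}\mathrm{Id}.$$
Then $Y$ is nearly Gaussian, with mean $\theta+Kp(\theta)$ and covariance $K^2Q/n'$. If an estimator $\hat\theta$ has covariance $W/n'$, then $\hat\theta+Kp(\hat\theta)$ has covariance close to $K^2QWQ/n'$. When $W\prec Q^{-1}$, we can supply the missing covariance by adding Gaussian noise. Reaching $W\prec Q^{-1}$ with the fewest queries is an experimental design problem, and its dual is the problem in Definition 1.

**Algorithm 1** (tuning constants are given in the supplement)

1. With $o(n)$ queries, learn a score function for the noise and pilot estimates of $\nabla g$ and $\theta$.
2. From the pilot estimate, compute a distribution $\mu$ of queries that solves the design problem.
3. Query according to $\mu$ to obtain a nearly unbiased estimate $\hat\theta$. From a smaller independent batch, obtain an estimate $S$ of $Q-QWQ$.
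4. Set $\hat Y=\hat\theta+Kp(\hat\theta)+(K/\sqrt{n'})S^{1/2}Z$, and draw $n'$ labels from (1) with $y=\hat Y$.
5. Draw a uniform point in each selected cell and apply a Poisson rejection test. Return the first $n$ accepted points.

Several ingredients have a history. Turning one statistical experiment into another through a Gaussian approximation is Le Cam's method (Le Cam, 1986; Nussbaum, 1996; Carter, 2002); Axelrod et al. (2024) use sufficiency in a related way to enlarge samples. Proposition 2 is a completion of squares in the style of Hubbard (1959). Design duality goes back to Elfving (1952), and adaptation to symmetric noise to Stone (1975). The Poisson test follows Beskos et al. (2006) and Chen et al. (2026). The lower bounds are akin to those for bandits (Kaufmann et al., 2016) and Bernoulli factories (Mendo, 2019), and to the response inequality of Dechant and Sasa (2020).

## 4 EXAMPLES

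**Proposition 3** (Values of the cost). *Let $g\in\mathcal G$ and let $\Sigma$ be the covariance of $\pi$.*

*(i) For directional derivative queries, $\mathcal V(\pi)=\mathrm{tr}\,\Sigma$.*

*(ii) For gradient queries, $\|\Sigma\|_{\rm op}\le\mathcal V(\pi)\le\min\{\mathrm{tr}\,\Sigma,\ C_P(\pi)\}$. In particular $\mathcal V(\pi)=\mathrm{Var}_\pi(X)$ when $d=1$.*

*(iii) For gradient queries and log-concave $\pi$, $\mathcal V(\pi)\ge c_0C_P(\pi)$ for a universal constant $c_0>0$.*

*(iv) For Gaussian $\pi$ and constant $M=C^{-1/2}$, $\mathcal V(\pi)$ is the largest eigenvalue of $C\Sigma$.*

By (i), one draw costs exactly $\mathrm{tr}\,\Sigma/\mathcal I$ noisy directional derivatives, whatever the shape of the target.

### 4.1 Log-Concave Targets

By (ii) and (iii), the optimal cost of each log-concave target is $C_P(\pi)/\mathcal I$, up to a universal factor. For a Gaussian posterior with $N_{\rm data}$ observations and minibatches of size $b$, the usual approximations are $\Sigma=(N_{\rm data}H)^{-1}$ and noise covariance $C=N_{\rm data}^2H/b$, with $H$ the information matrix of one observation. Part (iv) then gives $N_{\rm data}/b$ minibatches per draw. This recovers the rule of one pass per draw of Mandt et al. (2017).

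### 4.2 Multimodal Targets

Let $\pi=\frac12N(-a,1)+\frac12N(a,1)$ with $a\ge1$. The optimal cost is $(1+a^2)/\mathcal I$. Using $x$ clipped to $[-1,1]$ as a test function gives
$$C_P(\pi)\ge\pi([-1,1])^{-1}-1\ge e^{(a-1)^2/2}.$$
By Corollary 2, samplers whose queries are distributed as $\pi$ are exponentially suboptimal. The reason is that the relative weight of the two modes is determined by the gradient between them, where $\pi$ has almost no mass.

## 5 CONCLUSION

We have shown that an independent draw costs exactly $\mathcal V(\pi)/\mathcal I$ noisy gradient queries. Heavy tails in the noise matter only through $\mathcal I$, ignorance of a symmetric noise law costs nothing to first order, and the placement of the queries can matter exponentially.

Algorithm 1 is a proof device, and we do not propose it for practical use. It remains open whether the same constant can be reached by a simple Markov chain, with zero error, or, for log-concave targets, with $n$ polynomial in $d$. Another direction is to learn a state-dependent noise scale along with the target.

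# Supplementary Materials

## A PROOFS AND ADDITIONAL LEMMAS

Asymptotic notation is uniform over $g\in\mathcal G_\beta$ and may depend on $d,M,q,\beta$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

Every $g\in\mathcal G_\beta$ satisfies $g(x)\ge g(0)-\beta|x|-\beta|x|^2/2$. Hence $\pi(x)\le C_\beta e^{-|x|/\beta}$.

A map is *short on* a set if the inequality in Definition 1 holds for all queries located in that set. By Condition 1, a map that is short on a convex set is $\Lambda$-Lipschitz there, with $\Lambda=\sqrt{s/\lambda}$. In particular $\mathcal V(\pi)\le\Lambda^2\mathbb E_\pi|X|^2=O(1)$.

### A.1 Proof of Theorem 1(a) and Corollary 2

We begin with a truncation lemma.

**Lemma 1.** *Let $F$ be $C^1$ and short on $B_R=[-R,R]^d$, with $F(0)=0$. There is a short map $\tilde F\in C_c^\infty$ such that $\mathbb E_\pi|F\mathbf 1_{B_R}-\tilde F|^2\to0$ as $R\to\infty$, uniformly in $F$ and $g\in\mathcal G_\beta$. In particular, Definition 1 may be restricted to maps in $C_c^\infty$.*

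*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Put $\chi(x)=\varphi(\log|x|/\log R)$. Then $|x||\nabla\chi|=O(1/\log R)$ and $|F(x)|\le\Lambda|x|$, so
$$\Big(\sum_i|D_\omega(\chi F_i)|^2\Big)^{1/2}\le1+O(1/\log R).$$
Mollify $\chi F$, which changes it arbitrarily little in $C^1$ norm, and divide by $1+O(1/\log R)$ to obtain a short map $\tilde F$. The squared $L^2(\pi)$ error is at most $2\Lambda^2\mathbb E_\pi[|X|^2\mathbf 1_{|X|>\sqrt R}]+o(1)$. ∎

*Proof of Theorem 1(a).* Fix a nonzero $h\in C_c^\infty$ and put $V=\mathrm{Var}_\pi(h)$. Let $\pi_\epsilon\propto e^{\epsilon h}\pi$, and let $\mathbb P_\epsilon$ be the law of the whole run under $g+\epsilon h$. If $g\in\mathcal G_\beta$, then $g+\epsilon h\in\mathcal G_{\beta+1}$ for small $\epsilon$.

The rules for choosing queries and for stopping do not depend on $\epsilon$. Since $D_\omega h$ is bounded, the chain rule for relative entropy and Condition 2 give
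$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\le(1+\delta_\epsilon)\frac{\mathcal I\epsilon^2}{2}\,\mathbb E_g\sum_{i\le N}|D_{\omega_i}h|^2,\tag{2}$$
where $\delta_\epsilon\to0$ as $\epsilon\to0$, independently of the sampler.

Take $\epsilon=n^{-1/2}$ and consider $n^{-1/2}\sum_i(h(X_i)-\mathbb E_\pi h)$. Its law tends to $N(0,V)$ under $\pi^{\otimes n}$ and to $N(V,V)$ under $\pi_\epsilon^{\otimes n}$. By consistency, the same limits hold under $\mathbb P_0$ and $\mathbb P_\epsilon$. Data processing and weak lower semicontinuity of relative entropy give $\liminf_n\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\ge V/2$. Hence
$$\liminf_{n\to\infty}\frac{\mathcal I}{n}\,\mathbb E_g\sum_{i\le N}|D_{\omega_i}h|^2\ge\mathrm{Var}_\pi(h).\tag{3}$$
Summing (3) over the components of a short $F\in C_c^\infty$ yields $\liminf_n\mathcal I\,\mathbb E_gN/n\ge\mathrm{Var}_\pi(F)$. Lemma 1 completes the proof of the first claim.

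If the output is exact, the left side of (2) is at least $n\,\mathrm{KL}(\pi\|\pi_\epsilon)=n\epsilon^2V/2+O(\epsilon^3)$. Let $\epsilon\to0$ with $n$ fixed, and sum as before. ∎

*Proof of Corollary 2.* The expectation in (3) equals $\mathbb E_gN\int|\nabla h|^2d\mu_n$, and the integral tends to $\mathbb E_\pi|\nabla h|^2$. Take the supremum over $h$. ∎

### A.2 Proof of Proposition 1

We may assume $\mathcal J<\infty$. Let $\mathbb P_\epsilon$ now be the law of the first $t$ transitions under $g+\epsilon h$, started from $\pi_\epsilon(dx)\nu(dw\mid x)$. Adding the relative entropy of the initial laws to (2) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\le\epsilon^2(V+\mathcal J)/2+o(\epsilon^2).$$
Put $f=h(X_0)+h(X_t)$. By invariance, $\mathbb E_\epsilon f-\mathbb E_0f=2\epsilon V+o(\epsilon)$. By Pinsker's inequality, $\mathrm{Var}_\epsilon f\to\mathrm{Var}_0f$. For any real $a$, the variational formula for relative entropy gives
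$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\ge-a\epsilon\,\mathbb E_0f-\log\mathbb E_\epsilon e^{-a\epsilon f}=\epsilon^2\big(2aV-\tfrac12a^2\,\mathrm{Var}_0f\big)+o(\epsilon^2).$$
Optimizing over $a$ yields $(V+\mathcal J)\,\mathrm{Var}_0f\ge4V^2$. If $r$ denotes the correlation, then $\mathrm{Var}_0f=2V(1+r)$, which proves the first claim.

It follows that $\mathbb E(h(X_t)-h(X_0))^2=2V(1-r)\le4\mathcal J$. Sum over the components of a short map in $C_c^\infty$ and apply Lemma 1. ∎

### A.3 Proof of Proposition 2

Up to a factor depending only on $\theta$, the joint density of the labels and $Y$ is
$$\exp\Big(n'\theta\cdot\hat P-\frac{n'}{2K}|y-\theta-K\hat P|^2\Big)=\exp\Big(n'y\cdot\hat P-\frac{n'K}{2}|\hat P|^2\Big)\exp\Big(-\frac{n'}{2K}|y-\theta|^2\Big).$$
The last factor does not involve the labels. ∎

### A.4 Proof of Theorem 1(b)

We use the notation of Section 3.3 and take $n$ large. Put
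$$\ell_1=2L^6+1,\qquad\ell_2=L^7,\qquad\ell=\ell_1+\ell_2,\qquad n_0=2\lceil\sqrt n\rceil+1 .$$
The numbers $k$, $K$ and $\ell$ are all $n^{o(1)}$. On $B$ we have $|\nabla g|=O(L^2)$, and so $|D_\omega g|\le L^3$.

The density $q$ is continuous with $q(0)>0$. By Hoeffding's inequality, the median of an odd number $j$ of noise variables exceeds a small $t>0$ in absolute value with probability at most $2e^{-cjt^2}$, where $c>0$ depends on $q$.

The proof uses three lemmas. The first turns repeated queries into a bounded estimate with the efficient variance.

**Lemma 2** (Local estimates). *From $n_0$ preliminary queries one can compute a number $v\le\log^2L+1$ and an estimation rule with the following properties, outside an event of negligible probability. First, $v=1/\mathcal I+o(1)$. Second, for any $\omega\in B\times\mathcal U$, the rule turns $\ell$ fresh responses at $\omega$ into a vector $\hat D_\omega$ with*
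$$\|\hat D_\omega\|_\infty\le L^4,\qquad|\mathbb E\hat D_\omega-D_\omega g|\le n^{-3},\qquad\mathrm{Cov}(\hat D_\omega)\preceq(v/\ell)\,\mathrm{Id}.$$

*Proof.* In this proof $\eta$ denotes one coordinate of the noise.

*Choice of a score function.* Repeat one query $n_0$ times and center the first coordinates of the responses at their median. Write $\hat{\mathbb E}$ for the average over these residuals. By the median bound, the Dvoretzky–Kiefer–Wolfowitz inequality and the boundedness of $q$, their distribution function is uniformly within $O(n^{-1/5})$ of that of $\eta$, outside a negligible event.

Let $a=\log L$. Let $\Psi$ be the set of odd $C^2$ functions that vanish outside $[-a,a]$ and satisfy $|\psi|,|\psi'|,|\psi''|\le a$. Integration by parts shows that, for all $\psi\in\Psi$,
$$|\hat{\mathbb E}\psi'-\mathbb E\psi'(\eta)|\le n^{-1/6},\qquad|\hat{\mathbb E}\psi^2-\mathbb E\psi^2(\eta)|\le n^{-1/6}.$$
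Among those $\psi\in\Psi$ with $|\hat{\mathbb E}\psi'-1|\le n^{-1/6}$, choose one that minimizes $\hat{\mathbb E}\psi^2$ to within $1/L$. Take $\psi=0$ if there is none. Set $v=\hat{\mathbb E}\psi^2+L^{-1/2}$.

We have $\mathbb E\psi'(\eta)=\mathbb E[\psi(\eta)\varsigma(\eta)]$, where $\varsigma=-q'/q$ is odd and $\mathbb E\varsigma^2=\mathcal I$. By Cauchy–Schwarz, $\mathbb E\psi^2\ge(\mathbb E\psi')^2/\mathcal I$. Conversely, approximating $\varsigma$ in $L^2(q)$ gives, for each $\delta>0$, an odd $\psi_0\in C_c^\infty$ with $\mathbb E\psi_0'=1$ and $\mathbb E\psi_0^2\le1/\mathcal I+\delta$. This function is feasible for large $n$. Hence $v=1/\mathcal I+o(1)$.

*The rule.* Each coordinate $t$ of $D_\omega g$ is treated separately, so the coordinates of $\hat D_\omega$ are independent. Let $\tilde t$ be the median of the first $\ell_1$ responses. From the remaining responses $y_1,\dots,y_{\ell_2}$, form
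$$\hat t=\tilde t+\frac1{\ell_2}\sum_i\psi(y_i-\tilde t),$$
and clip $\hat t$ to $[-L^4,L^4]$.

Put $\Delta=\tilde t-t$ and $E=\{|\Delta|\le L^{-2}\}$. The complement of $E$ has probability at most $2e^{-cL^2}$, which is negligible. No clipping occurs on $E$. Changing the sign of all noise variables preserves $E$ and changes the sign of $\hat t-t$. The bias is therefore negligible.

On $E$, conditionally on $\Delta$, the error $\hat t-t$ has mean
$$\Delta+\mathbb E\psi(\eta-\Delta)=\Delta(1-\mathbb E\psi')+O(a\Delta^2)=O(aL^{-4})$$
and variance at most $(\mathbb E\psi^2+2a^2L^{-2})/\ell_2$. So $\ell$ times the mean squared error of the clipped estimate is at most $\mathbb E\psi^2+O(a^2/L)\le v$. ∎

**Pilot estimates.** At the center of each cell, repeat each of the queries $u_1,\dots,u_s$ a total of $n_0$ times. Take coordinatewise medians and recover the gradient by least squares, using Condition 1. This takes $n^{1/2+o(1)}$ queries and defines a vector field $G$ that is constant on cells. Outside a negligible event,
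$$\sup_B|G-\nabla g|\le L^{-13}.$$
Integrate $G$ along segments from the origin, average over each cell and round to multiples of $L^{-11}$. This gives $\tilde\theta$ with $\|\tilde\theta-\theta\|_\infty\le L^{-10}$. Since $\tilde\theta$ takes countably many values, the design below can be fixed in advance for each of them.

From now on we condition on this event and on that of Lemma 2. Write $Q=Q(\theta)$ and $\tilde Q=Q(\tilde\theta)$. Both lie between $K^{-1}\mathrm{Id}$ and $2\,\mathrm{Id}$. The identity
$$y^\top Q(\theta)y=\min_{z\in\mathbb R}\sum_cp_c(\theta)(y_c-z)^2+|y|^2/K$$
shows that
$$Q\preceq(1+O(L^{-10}))\,\tilde Q.\tag{4}$$

The second lemma solves the design problem.

**Lemma 3** (Design). *Let*
$$\hat{\mathcal V}=\sup\Big\{\sum_i(TF_i)^\top\tilde Q\,(TF_i):\ F\in C^1(B)\text{ short on }B\Big\}.$$
*Then $\hat{\mathcal V}\le\mathcal V(\pi)+o(1)$. Moreover, there are a probability measure $\mu$ on $B\times\mathcal U$ and $k\times m$ matrices $A_\omega$, depending only on $\tilde\theta$ and $M$, such that for all $h\in C^1(B)$,*
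$$\tilde Q^{1/2}Th=\int A_\omega D_\omega h\,d\mu,\qquad\int A_\omega A_\omega^\top d\mu\preceq\frac{\hat{\mathcal V}}{1-1/L}\,\mathrm{Id},\qquad\|A_\omega\|_F^2\le kL\hat{\mathcal V}.$$

*Proof.* *Bound on $\hat{\mathcal V}$.* As $T$ annihilates constants, we may take $F(0)=0$. The objective is the sum of two terms. The first is $K^{-1}\sum_c|(TF)_c|^2\le\Lambda^2dL^4k/K=O(1/L)$. The second is the variance of $(TF)_c$ under $c\sim p(\tilde\theta)$.

On each cell, $g$ oscillates by $O(L^{-12})$ and $F$ by $O(L^{-14})$. So cell $c$ has probability $(1+O(L^{-10}))p_c(\tilde\theta)$ under $\pi(\cdot\mid B)$, and the second term is at most
$$\mathrm{Var}_{\pi(\cdot\mid B)}(F)+o(1)\le\mathrm{Var}_\pi(F\mathbf 1_B)/\pi(B)+o(1).$$
By Lemma 1 this is at most $\mathcal V(\pi)+o(1)$. Also $\hat{\mathcal V}>0$, because $\tilde Q\succ0$.

*Duality.* Consider the set of functions $\omega\mapsto\sum_i|D_\omega F_i|^2$, where $F$ ranges over $C^1$ maps on $B$ whose objective equals $\hat{\mathcal V}$. This is a convex subset of $C(B\times\mathcal U)$, since two maps can be concatenated as $(\sqrt tF,\sqrt{1-t}F')$. Each of its elements has maximum at least $1$, since otherwise a multiple of $F$ would contradict the definition of $\hat{\mathcal V}$.

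By the Hahn–Banach and Riesz theorems, a nonzero finite signed measure $\mu_0$ separates this set from the open convex set $\{f:\max f<1\}$. The latter set is stable under subtraction of nonnegative functions, so $\mu_0\ge0$. Normalize $\mu_0$ to a probability measure. Every element of the first set then has integral at least $1$. By homogeneity,
$$|\tilde Q^{1/2}Th|^2\le\hat{\mathcal V}\int|D_\omega h|^2d\mu_0\qquad\text{for all }h\in C^1(B).$$
Thus $Dh\mapsto\tilde Q^{1/2}Th$ is a well-defined linear map, of norm at most $\hat{\mathcal V}^{1/2}$, on a subspace of $L^2(\mu_0;\mathbb R^m)$. Extend it by continuity to the closure and by zero to the orthogonal complement. The extension is integration against a matrix field $A^0$ with $\int A^0A^{0\top}d\mu_0\preceq\hat{\mathcal V}\,\mathrm{Id}$.

*Boundedness.* Put $b=\int\|A^0\|_F^2d\mu_0$, so that $0<b\le k\hat{\mathcal V}$. Define
$$w=1-\frac1L+\frac{\|A^0\|_F^2}{Lb},\qquad\mu=w\mu_0,\qquad A=A^0/w .$$
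The representation is unchanged. The covariance bound follows from $w\ge1-1/L$. The uniform bound follows from $w^2\ge4(1-1/L)\|A^0\|_F^2/(Lb)$. ∎

The third lemma is a central limit theorem in total variation.

**Lemma 4** (Gaussian smoothing). *Let $\zeta_1,\zeta_2,\dots$ be finitely many independent centered vectors in $\mathbb R^k$, and let $e$ be any random vector. Let $Z_S\sim N(0,S)$ be independent of all of these, with $S\succeq\sigma^2\mathrm{Id}$. Then, for a universal constant $C$,*
$$\mathrm{TV}\Big(\sum_i\zeta_i+e+Z_S,\ N\big(0,S+\textstyle\sum_i\mathrm{Cov}\,\zeta_i\big)\Big)\le\frac{\mathbb E|e|}{\sigma}+\frac C{\sigma^3}\sum_i\mathbb E|\zeta_i|^3 .$$

*Proof.* For a Borel set $A$, put $f(y)=\mathbb P(y+Z_S\in A)$. Along unit directions, its first derivative is bounded by $1/\sigma$ and its third by $C/\sigma^3$. The first bound removes $e$. Now replace the $\zeta_i$ one at a time by Gaussian vectors with the same covariances. The first two orders of the Taylor expansion of $f$ cancel. The third absolute moment of each Gaussian vector is at most $C(\mathbb E|\zeta_i|^2)^{3/2}\le C\,\mathbb E|\zeta_i|^3$. ∎

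We can now prove Theorem 1(b).

**Estimating $\theta$.** Let
$$N_0=\big\lceil(1+5/L)\,n'(\hat{\mathcal V}+1/L)\,v/\ell\big\rceil,$$
so that $N_0=n^{1+o(1)}$. Draw $\omega_i=(x_i,u^{(i)})$ independently from $\mu$ for $i\le N_0$, and compute $\hat D_{\omega_i}$ from fresh responses. Set
$$\xi_i=\tilde Q^{-1/2}A_{\omega_i}\big(\hat D_{\omega_i}-M_{\omega_i}G(x_i)\big),\qquad\hat\theta=\tilde Q^{-1/2}\int A_\omega M_\omega G(x)\,d\mu+\frac1{N_0}\sum_i\xi_i .$$
The $\xi_i$ are i.i.d. and bounded by $n^{o(1)}$. Lemma 2, and Lemma 3 with $h=g$, give $|\mathbb E\hat\theta-\theta|\le n^{-2}$.

Given $\omega$, the second moment matrix of $\hat D_\omega-M_\omega G(x)$ is at most
$$(v/\ell+O(L^{-26}))\,\mathrm{Id}\preceq(1+L^{-2})(v/\ell)\,\mathrm{Id}.$$
Hence, by Lemma 3 and (4), the matrix $W=n'\,\mathrm{Cov}(\hat\theta)$ satisfies
$$W\preceq\frac{1+L^{-2}}{(1-1/L)(1+5/L)}\,\tilde Q^{-1}\preceq(1-1/L)\,Q^{-1}.$$
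It follows that
$$S_0:=Q-QWQ\succeq Q/L\succeq(KL)^{-1}\mathrm{Id}.\tag{5}$$

Next draw $\lceil N_0/L\rceil$ further independent copies of $\xi_1$. Their mean gives a second estimate $\theta'$ of $\theta$. Their sample covariance, multiplied by $n'/N_0$, gives an estimate $W'$ of $W$. Let $S$ be the positive semidefinite part of $Q(\theta')-Q(\theta')W'Q(\theta')$. By Hoeffding's inequality, outside a negligible event,
$$\|S-S_0\|_F\le n^{-1/2+o(1)}.\tag{6}$$
We condition on such a value of $S$. It is independent of $\hat\theta$, and $S\succeq(2KL)^{-1}\mathrm{Id}$ by (5).

**Drawing the labels.** Apply the bijection $y\mapsto\sqrt{n'}\,(y-\theta-Kp(\theta))/K$ to both $Y$ and $\hat Y$. The image of $Y$ is
$$\sqrt{n'}\,(\hat P-p(\theta))+K^{-1/2}Z .$$
By Lemma 4 it is within $n^{-1/2+o(1)}$ of $N(0,Q)$ in total variation.

The derivative of $\theta\mapsto\theta+Kp(\theta)$ is $KQ(\theta)$, and its second derivative is bounded by $n^{o(1)}$. The image of $\hat Y$ is therefore
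$$\sum_{i\le N_0}\frac{\sqrt{n'}}{N_0}\,Q(\xi_i-\mathbb E\xi_i)+e+S^{1/2}Z,$$
where
$$\mathbb E|e|\le n^{1/2+o(1)}\big(|\mathbb E\hat\theta-\theta|+\mathbb E|\hat\theta-\theta|^2\big)\le n^{-1/2+o(1)}.$$
Each summand is bounded by $n^{-1/2+o(1)}$, and their covariances add up to $QWQ$. By Lemma 4, the image of $\hat Y$ is within $n^{-1/2+o(1)}$ of $N(0,Q+S-S_0)$. By (6), Pinsker's inequality and $Q\succeq K^{-1}\mathrm{Id}$, this law is within $n^{-1/2+o(1)}$ of $N(0,Q)$.

Thus $\mathrm{TV}(\hat Y,Y)\le n^{-1/2+o(1)}$. By Proposition 2, the labels drawn in step 4 are within this distance of $n'$ independent draws from $p(\theta)$. In bounding the remaining error, we may assume that they have exactly that law.

**Rejection within cells.** Given a label $c$, draw $x\sim U_c$. For independent $y\sim U_c$ and $t$ uniform on $[0,1]$,
$$g(x)-g(0)-\theta_c=\mathbb E\big[\nabla g(y+t(x-y))\cdot(x-y)\big].$$
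Draw $y$ and $t$, and estimate the gradient at $y+t(x-y)$ by least squares from $s$ applications of Lemma 2. Let $H$ be the inner product of this estimate with $x-y$. Then $|H|=O(L^{-10})\le\rho:=L^{-9}$. Given $x$, the mean of $H$ is within $n^{-3}$ of $g(x)-g(0)-\theta_c$.

Draw $J\sim\mathrm{Poisson}(2\rho)$ and conditionally independent copies $H_1,\dots,H_J$ of $H$. Accept $x$ with probability $\prod_{j\le J}(1+H_j/\rho)/2$. Given $x$, the overall acceptance probability is
$$\exp\big(\mathbb E[H\mid x]-\rho\big)\ge e^{-2\rho}.$$
The proposal density on cell $c$ is proportional to $e^{\theta_c}$. So the accepted points are i.i.d., with density $(1+O(n^{-3}))\,\pi(x\mid B)$.

The expected number of rejections is at most $2\rho n'=o(n/L)$. By Chernoff's bound, at least $n$ points are accepted outside a negligible event; on that event the output is arbitrary. Finally, $\pi(B^c)$ is negligible. The total variation bound follows.

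**Counting queries.** The preliminary and pilot stages take $n^{1/2+o(1)}$ queries. The rejection step takes $2\rho n's\ell=O(n/L^2)$ queries in expectation, whatever the labels are. The two batches take
$$\big(N_0+\lceil N_0/L\rceil\big)\ell\le\big(\mathcal V(\pi)/\mathcal I+o(1)\big)n$$
queries, by Lemmas 2 and 3. Even when the preliminary or pilot stage fails, $\hat{\mathcal V}=O(L^4)$ and $v\le\log^2L+1$. These negligible events therefore contribute $o(n)$ to the expectation. The construction uses neither $q$ nor $\beta$. ∎

### A.5 Proof of Corollary 1

The noise law entered Section A.4 only through Lemma 2 and the accuracy of the pilot field $G$. For $G$, replace medians by means; Bernstein's inequality gives the same accuracy. For $\hat D_\omega$, take the mean of $\ell$ responses, clipped coordinatewise to $[-L^4,L^4]$, and set $v=1+1/L$. By Jensen's inequality the averaged noise $\bar\eta$ satisfies $\mathbb Ee^{|\bar\eta|/b}\le2$. Clipping therefore changes the first two moments negligibly, and the conclusions of Lemma 2 hold with $\mathcal I=1$. Optimality for Gaussian noise is Theorem 1(a). ∎

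### A.6 Proof of Proposition 3

Let $X,X'$ be independent with law $\pi$. Every 1-Lipschitz map satisfies
$$\mathrm{Var}_\pi(F)=\tfrac12\mathbb E|F(X)-F(X')|^2\le\mathrm{tr}\,\Sigma.\tag{7}$$

(i) The short maps are exactly the 1-Lipschitz $C^1$ maps, and the identity attains (7).

(ii) Now $F$ is short if and only if $\sum_i|\nabla F_i|^2\le1$. Linear functions give the lower bound. The upper bounds follow from (7) and from the Poincaré inequality applied to each component.

(iii) Milman (2009) proved that $C_P(\pi)\le c_0^{-1}\sup\mathrm{Var}_\pi(h)$ for every log-concave $\pi$, where the supremum is over real 1-Lipschitz functions and $c_0>0$ is universal. Mollifications of such functions are short.

(iv) Let $\lambda_{\max}$ be the largest eigenvalue of $C^{1/2}\Sigma C^{1/2}$, which is also that of $C\Sigma$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}_\pi(h)\le\mathbb E_\pi[\nabla h^\top\Sigma\nabla h]\le\lambda_{\max}\,\mathbb E_\pi|C^{-1/2}\nabla h|^2 .$$
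Summing over components gives $\mathcal V(\pi)\le\lambda_{\max}$. Equality holds for $h(x)=z^\top C^{1/2}x$, where $z$ is a leading unit eigenvector of $C^{1/2}\Sigma C^{1/2}$. ∎
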